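# Bounds on the SNR Gap to the Sphere-Packing Exponent of Rician Fading Channels with Applications to Random and Expurgated Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the known bounds for the noncoherent Rician block-fading channel can be improved. The energy per block is fixed, and the error probability decays exponentially in the number of blocks. For every block size $n_c\ge3$, Rician factor $\kappa$, and rate, the sphere-packing exponent is achievable once the SNR is multiplied by $C\log^6(2+\kappa)$, where $C$ is an absolute constant. The proof uses algebraic-geometry codes. For fixed $n_c\ge 3$ and $\kappa\to\infty$, the worst-case factor is at least $e^{(1-o(1))\kappa/(n_c-1)}$ for codes with i.i.d. codewords, and it is $\kappa^{1/(n_c-1)+o(1)}$ for the expurgated bound. For $n_c=2$, optimal codes need a worst-case factor of at least $\log\kappa$ when $\kappa$ is large, and the expurgated bound is not tight even for Rayleigh fading.

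## I. Introduction

Wireless links that carry control traffic must meet severe reliability targets without knowing the fading in advance. Östman, Durisi, and Ström [1] gave benchmarks for such links over Rician block-fading channels. They derived a dependence-testing (DT) achievability bound for random shell codes, a pilot-assisted variant of it, and a min-max converse. At packet error probability $10^{-3}$, their shell-code bound and their converse are numerically close.

In this paper, we ask how much SNR can separate bounds of this kind from the best codes when the rate and the reliability target are arbitrary. We work with error exponents. The answer depends strongly on the Rician factor.

*Relevant prior art:* The bounds in [1] rest on the tools of [2]. They were tightened in [3], which also gives the random-coding exponent of the Rician channel. With a tilted auxiliary distribution, the min-max converse yields the sphere-packing exponent; see [4] for Rayleigh fading. Above the critical rate, this exponent agrees with the random-coding exponent [5]–[7]. At lower rates, the best achievability result we know for this channel is Gallager's expurgated bound [5].

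Shannon, Gallager, and Berlekamp [6] conjectured that the multi-letter expurgated bound is tight. Katsman, Tsfasman, and Vlăduţ [8] disproved this on $q$-ary symmetric channels by using algebraic-geometry codes. Dalai and Polyanskiy [9] gave further counterexamples on typewriter channels. Both families have finite alphabets, and [8] is the closest precursor of our construction.

For block fading, it is known that maximum-distance-separable codes and permutation codes give optimal diversity [10], [11]. Those results concern a fixed fading law and a fixed number of blocks at high SNR. We know of no bound on the SNR gap to the sphere-packing exponent that is uniform in rate and reliability.

*Contributions:* All statements concern the limit of many blocks. Lower bounds refer to the worst rate and reliability target.

- For $n_c\ge3$, no converse can improve on the sphere-packing bound by more than an SNR factor $C\log^6(2+\kappa)$, that is, by more than $O(\log\log\kappa)$ dB (Theorem 2).
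- For large $\kappa$, the sphere-packing bound can be improved by the factor $\log\kappa$ if $n_c=2$, and by any factor below $2(n_c-1)/(n_c-2)$ if $n_c\ge3$ (Theorem 3).
- For fixed $n_c\ge3$ and large $\kappa$, the achievability bounds of [1], [3] can be improved by $\Omega(\kappa)$ dB. The expurgated bound can be improved by $\Theta(\log\kappa)$ dB, and we find the leading constant (Theorems 2 and 4).
- For $n_c=2$ and every $\kappa\ge0$, the expurgated bound is not tight at large fixed rates and high SNR (Theorem 5).

The mechanism is the following. With a strong line of sight, a block is either received almost cleanly or erased by a rare deep fade. The channel then resembles an erasure channel with a large alphabet, on which algebraic codes outperform random ones.

*Notation:* Logarithms are natural, and $\mathrm{KL}$ denotes relative entropy. The letter $C$ denotes an absolute positive constant that may change from line to line. We write $d=n_c-1$ and $\lambda=\log(2+\kappa)$. The unit sphere of $\mathbb C^{n_c}$ is $\mathcal S$. Unless stated otherwise, $U$ and $U'$ are independent and uniform on $\mathcal S$.

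## II. System Model

We use the model of [1]:
$$Y_k=H_kx_k+W_k,\qquad k=1,\dots,\ell .$$
Here $H_k\sim\mathcal{CN}\big(\sqrt{\kappa/(1+\kappa)},\,1/(1+\kappa)\big)$ and $W_k\sim\mathcal{CN}(0,I_{n_c})$ are all independent. Neither terminal knows the $H_k$.

**Definition 1.** An $(\ell,n_c,M,\epsilon,\rho)$-code consists of $M$ codewords with $\|x_k\|^2=n_c\rho$ in every block, and a decoder with average error probability at most $\epsilon$.

Write $x_k=\sqrt{n_c\rho}\,u_k$ and $\xi=n_c\rho/(1+\kappa)$. An input $u\in\mathcal S$ produces the output density
$$f_u=\mathcal{CN}\big(\sqrt{\kappa\xi}\,u,\ I+\xi uu^{\mathsf H}\big).$$
Ratios of values of $\xi$ are ratios of SNRs.

Let $\epsilon^*(\ell,M)$ be the infimum of $\epsilon$ over all codes. For a rate $R>0$ in nats per block, put
$$E^*(R)=\limsup_{\ell\to\infty}-\ell^{-1}\log\epsilon^*(\ell,\lceil e^{\ell R}\rceil).$$
Define $E_{\rm iid}(R)$ in the same way from the ensemble-average error probability of i.i.d. codewords under maximum-likelihood decoding, optimized over the codeword distribution on $\mathcal S^\ell$. The achievability bounds of [1], [3], with or without pilots, are upper bounds on such averages.

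Let $D(u,v)=-\log\int\sqrt{f_uf_v}$ be the Bhattacharyya distance. Define
$$E_0(s)=-\log\int\big(\mathbb E f_U(y)^{1/(1+s)}\big)^{1+s}dy,\qquad E_{\rm x}(s)=-s\log\mathbb E\,e^{-D(U,U')/s},$$
$$E_{\rm sp}(R)=\sup_{s\ge0}\,[E_0(s)-sR],\qquad E_{\rm r}(R)=\max_{0\le s\le1}[E_0(s)-sR],$$
$$E_{\rm ex}(R)=\max\Big\{E_{\rm r}(R),\ \sup_{s\ge1}\,[E_{\rm x}(s)-sR]\Big\}.$$
The function $E_0$ is nondecreasing, and $E_0(1)=E_{\rm x}(1)$. Gallager's bounds [5] and the sphere-packing bound [7] state that
$$E_{\rm r}\le E_{\rm iid}\le E^*,\qquad E_{\rm ex}\le E^*\le E_{\rm sp}.$$
The uniform input is optimal in $E_0$ by symmetry.

Scaling the output and adding noise lowers $\xi$, so all these functions are nondecreasing in $\xi$. We show $\xi$ as a second argument when needed. For a target $(R,E)$ with $R,E>0$, the minimum SNR is
$$\rho^*=\inf\{\rho:E^*(R)\ge E\}.$$
We define $\rho_{\rm sp}$, $\rho_{\rm ex}$, and $\rho_{\rm iid}$ likewise.

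## III. Bounds on $\rho^*$

### A. Auxiliary Lemmas

For $u,v\in\mathcal S$, let $c=u^{\mathsf H}v$, $t=1-|c|^2$, and $\varphi=\arg c\in(-\pi,\pi]$. The function $\sqrt t$ is a metric on complex lines. If $v$ is uniform, then $\Pr\{t\le\tau\}=\tau^d$, and $\varphi$ is uniform and independent of $t$. Put
$$\beta=\frac{\xi}{1+\xi},\qquad\gamma=\frac{\xi^2}{4(1+\xi)},\qquad z=\gamma t .$$

**Lemma 1.** *We have*
$$D(u,v)=\kappa+\log(1+z)-\kappa\,\frac{1-\beta(1-\operatorname{Re}c)/2}{1+z}.\tag{1}$$
*Up to an additive constant, $-D$ is a positive semidefinite kernel.*

*Proof:* Let $\bar\Sigma$ be the average of the two covariance matrices. Gaussian integration gives
$$D=\log\frac{\det\bar\Sigma}{1+\xi}+\frac{\kappa\xi}{4}(u-v)^{\mathsf H}\bar\Sigma^{-1}(u-v).$$
If $G$ is the Gram matrix of $(u,v)$, then $\det\bar\Sigma=\det(I_2+\xi G/2)=(1+\xi)(1+z)$. With $b=(1,-1)^{\mathsf T}$, the second term equals
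$$\frac\kappa2\Big(2-b^{\mathsf T}(I_2+\xi G/2)^{-1}b\Big)=\kappa-\frac{\kappa(2+\xi+\xi\operatorname{Re}c)}{2(1+\xi)(1+z)}.$$
This proves (1). Since $1+z=1+\gamma-\gamma|c|^2$, the function $-D$ is a constant plus a power series in $c$ and $\bar c$ with nonnegative coefficients. Schur's product theorem completes the proof. ∎

*Remark:* For each $\alpha>0$, the kernel $\exp(-\alpha\sum_kD(u_k,v_k))$ is therefore positive semidefinite. It is also invariant under separate rotations of the blocks. Hence its mean over two i.i.d. words is smallest for the uniform distribution. This is Jelinek's argument [12]. It shows that no multi-letter input distribution improves $E_{\rm ex}$.

For $\xi\ge1$ we have $\beta\ge1/2$ and $\gamma\ge\xi/8$. Also $\varphi^2/10\le1-\operatorname{Re}c\le t+\varphi^2/2$. So (1) gives, for $\xi\ge 1$,
$$D\ge\psi(z,\varphi):=\log(1+z)+\kappa\frac{z+\varphi^2/40}{1+z},\tag{2}$$
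$$\psi\ge\kappa+\log z-\frac\kappa z,\qquad \psi\ge\frac\kappa2\min\Big\{1,\,z+\frac{\varphi^2}{40}\Big\},\tag{3}$$
$$D\le\kappa+\log(1+z),\qquad D\le(1+\kappa)(5z+\varphi^2).\tag{4}$$

For $s\ge1$, put $a=1+\kappa/s$ and
$$F=\log(1+\xi)+\kappa\beta,\qquad N(s)=d\log\!\Big(20\Big(1+\frac{a\xi}{d}\Big)\Big)+\frac12\log a,$$
$$\Lambda(s)=\min\{F,\ sN(s)\}.$$
Informally, $F$ is the cost of erasing a block, and $e^N$ is the number of inputs that an unerased block can resolve.

**Lemma 2.** *If $d\ge2$ and $s\ge1$, then $E_0(s)\le\Lambda(s)$.*

*Proof:* Let $Y$ be the output of any test channel $V$ with input $U$. Two applications of Jensen's inequality give the standard bound
$$E_0(s)\le\mathbb E\,\mathrm{KL}(V_U\|f_U)+sI(U;Y).\tag{5}$$
For $V_u=\mathcal{CN}(0,I)$, the right side is $F-\beta$.

Now take $V_u=\mathcal{CN}(\sqrt{\kappa\xi}\,u,\ s(I+\xi uu^{\mathsf H}))$. The divergence is $n_c(s-1-\log s)\le n_cs$. The variable $T=\|Y\|^2/s$ has mean $n_c+a\xi$ and variance
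$$d+(1+\xi)^2+2(a-1)\xi(1+\xi)\le n_ca(1+\xi)^2.$$
Since $Y$ is isotropic, a computation in polar coordinates gives, with $h$ the differential entropy,
$$\begin{aligned}n_c+I(U;Y)&=h(T)+d\,\mathbb E\log T-\log d!-\log(1+\xi)\\&\le\tfrac12\log(2\pi e\,n_ca)+d\log(n_c+a\xi)-\log d!.\end{aligned}$$
This is at most $N(s)$, because $\sqrt{2\pi e\,n_c}\le3^d$, $n_c\le2d$, and $d!\ge(d/e)^d$. ∎

Below, $D'$, $\beta'$, and $\gamma'$ refer to the channel with a second parameter $\xi'$.

**Lemma 3.** *If $d\ge2$, $\xi\ge1$, $s\ge1$, and $\xi'=K\xi$ with $K\ge128$, then*
$$\mathbb E\,e^{-D'(U,U')/s}\le e^{-(F+2)/s}+(C/K)^d\,e^{-\Lambda(s)/s}.$$
*Here $F$ and $\Lambda$ are evaluated at $\xi$.*

*Proof:* Put $\tau=16\xi/\gamma'\le128/K$. If $t>\tau$, then (2) gives $D'\ge\log(1+16\xi)+\kappa\beta\ge F+2$.

The event $t\le\tau$ has probability $\tau^d$. Given this event, $z=\gamma't$ is distributed as $16\xi T$, where $T$ has the unconditioned law of $t$. It remains to show that
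$$\mathbb E\,e^{-\psi(16\xi T,\varphi)/s}\le C^d\max\{e^{-F/s},e^{-N}\}.$$
If $a\xi\le d$, then $N\le Cd$ and this is trivial. Otherwise $e^{-N}\ge(d/(40a\xi))^da^{-1/2}$, and we split the expectation at $z=a/d$.

By the first bound in (3), the part with $z\ge a/d$ contributes at most $e^de^{-F/s}\,\mathbb E[T^{-1}]\le2e^de^{-F/s}$.

By the second bound in (3), the remaining part contributes at most
$$e^{1/2}\Big[\Big(\frac a{16d\xi}\Big)^de^{-a/2}+\mathbb E\,e^{-8a\xi T}\ \mathbb E\,e^{-a\varphi^2/80}\Big].$$
The first term is at most $C^de^{-N}$, because $(a/d)^{2d}e^{-a/4}\le64^d$ and $a^{1/2}e^{-a/4}\le1$. The second term is at most $d!\,(8a\xi)^{-d}\,Ca^{-1/2}\le C^de^{-N}$. ∎

**Lemma 4.** *If $d\ge2$ and $L\ge2$, there are $L$ points of $\mathcal S$ such that $t>L^{-1/d}$ for all distinct pairs, and the average of $1/t$ over these pairs is at most $27$.*

*Proof:* Put $\tau=L^{-1/d}$. A maximal set with pairwise $t>\tau$ has at least $L$ points, since the caps $\{t\le\tau\}$ around them cover $\mathcal S$. Keep $L$ of them.

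The caps $\{t\le\tau/4\}$ are disjoint. Comparing volumes, the fraction of other points with $t\le\sigma$ from a given point is at most $2(9\sigma)^d$. The average of $1/t$ is thus at most
$$1+\int_0^{1/9}162\,d\sigma+\int_{1/9}^1\sigma^{-2}d\sigma=27.\qquad∎$$

### B. An Algebraic Achievability Bound

The next bound applies Gallager's expurgation to a randomly labelled outer code. Unlike Gallager's bound, it allows the expurgation parameter $r$ to be smaller than the slope $s$.

Fix integers $q\ge2$, $j\in\{0,1\}$, and $m>j$. Put $Q=q^m$ and $L=q^{m-j}$. A *constellation* is a set of $Q$ points of $\mathcal S$ divided into $L$ clusters of size $q^j$.

Let $A_r$ be the average of $e^{-D/r}$ over pairs in different clusters. Let $\delta$ be the least distance $D$ between distinct points of one cluster, with $\delta=\infty$ if $j=0$. Define
$$\Phi=A_r+L^{-s/r}e^{-\delta/r}+Q^{-s/r}.$$

**Theorem 1 (Algebraic expurgated bound).** *Suppose that a $q$-ary code of length $m\ell$ has $M$ words, any two of which agree in at most $k$ positions. For $1\le r\le s$, there is an $(\ell,n_c,\lceil M/2\rceil,\epsilon,\rho)$-code with*
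$$\epsilon\le2^rq^{s(k+1)}\Phi^{r\ell}.$$

*Proof:* Split each word into $\ell$ groups of $m$ symbols. In each group, map the first $m-j$ symbols to a cluster by a uniformly random bijection. If $j=1$, map the last symbol to a point of that cluster by another uniformly random bijection. Choose all bijections independently across blocks and clusters.

Fix a word. Relative to it, each group of another word has one of three types: a different cluster, the same cluster but a different point, or the same point. Fix an assignment of types to blocks, with counts $\ell_0,\ell_1,\ell_2$.

A word with this assignment agrees with the fixed word in $\nu=(m-j)\ell_1+m\ell_2$ prescribed positions. If $\nu>k$, there is no such word. If $\nu\le k$, their number is at most
$$q^{k+1-\nu}\le q^{(k+1-\nu)s/r},$$
because $k+1$ positions determine a word. For each of them, the mean of $\prod e^{-D/r}$ over the labellings is at most $A_r^{\ell_0}e^{-\ell_1\delta/r}$.

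Let $\epsilon_1$ be the maximum-likelihood error probability of the fixed word. By the union–Bhattacharyya bound and subadditivity of the power $1/r$, the quantity $\epsilon_1^{1/r}$ is at most the sum of these products. Summing over all assignments gives
$$\mathbb E\,\epsilon_1^{1/r}\le q^{(k+1)s/r}\Phi^\ell.$$
Choose a labelling that meets this bound on average over the words, and keep the better half of the words. ∎

We use the Tsfasman–Vlăduţ–Zink theorem [13], [14] in the following form. Let $q$ be an even power of a prime, and let $0<\alpha<1$. There are $q$-ary codes of arbitrarily large length $n$ with at least $q^{\alpha n}$ words, any two of which agree in at most $(\alpha+1/(\sqrt q-1)+o(1))n$ positions.

Pad these codes to a length divisible by $m$, and let $\alpha\downarrow R/\log Q$. Theorem 1 gives
$$E^*(R)\ge-r\log\Phi-s(R+\theta),\qquad\theta=\frac{\log Q}{\sqrt q-1}.\tag{6}$$
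For $R\ge\log Q$ the right side is negative, so (6) holds for all $R>0$.

### C. An Upper Bound on $\rho^*$

**Theorem 2 (Uniform SNR gap).** *For all $n_c\ge3$, $\kappa\ge0$, and $R,E>0$,*
$$\rho^*\le C\log^6(2+\kappa)\,\rho_{\rm sp},\qquad \rho_{\rm ex}\le C(2+\kappa)^{1/(n_c-1)}\rho_{\rm sp}.$$

*Proof:* It suffices to achieve the exponent $E_0(s;\xi)-sR$ at parameter $\xi'=K\xi$ for every $s\ge0$, where $K$ is the stated factor. Random coding does this for $s\le1$. Let $s\ge1$.

*Step 1: small $\xi$.* Let $\xi\le1/8$ and $K=8$. Then $\beta'\ge4\xi$ and $8\xi^2\le\gamma'\le1/8$. The formula for the relative entropy of Gaussians and (1) give
$$\mathrm{KL}(f_v\|f_u)\le\xi^2t+2\kappa\xi(1-\operatorname{Re}c)\le\log(1+\gamma't)+\tfrac12\kappa\beta'(1-\operatorname{Re}c)\le D'(u,v).$$
Give $(U,U')$ the joint density proportional to $e^{-D'/s}$, which has uniform marginals. Draw $Y$ from $f_{U'}$. By (5), convexity, and data processing,
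$$E_0(s;\xi)\le\mathbb E D'+sI(U;U')=E_{\rm x}(s;8\xi).$$
This settles $\xi\le1/8$. Raising any $\xi\in(1/8,1)$ to $1$ costs at most a factor $8$.

We may therefore assume $\xi\ge1$. By Lemma 2, it is enough to prove
$$E^*(R;K\xi)\ge\Lambda(s)-sR,\tag{7}$$
together with the corresponding statement for $E_{\rm ex}$.

*Step 2: cases settled by expurgation.* If $sN(s)>F$, decrease $s$ until $s=1$ or $sN(s)=F$. This leaves $\Lambda$ unchanged and strengthens (7). So assume that $s=1$ or $sN\le F$.

We have $N>5$ and $F\le\kappa+N$. Consequently, if $s\ge2$, then
$$sN\le2\kappa,\qquad s\le\kappa,\qquad N\le\kappa.\tag{8}$$
In all cases $s\le2+\kappa$. By Lemma 3, $E_{\rm x}(s;K\xi)\ge\Lambda$ whenever
$$e^{-(F+2-\Lambda)/s}+(C/K)^d\le1.$$
Since $1-e^{-2/s}\ge1/(2s)$, this holds for $K=C(2+\kappa)^{1/d}$. The second claim of the theorem follows.

A constant $K$ therefore suffices if $d\ge\lambda$ or if $\kappa$ is bounded. It also suffices if $F+2-\Lambda\ge s$. In the remaining case, $\kappa$ exceeds any constant we choose, and
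$$d<\lambda,\qquad s>2,\qquad\Lambda=sN\le F<s(N+1).$$
Since $F\ge\kappa/2$, this gives $a\le3N$. From now on $K=C\lambda^6$, with $C$ large enough.

*Step 3: sufficient conditions on a constellation.* Put $r=\max\{1,s/\lambda\}$ and $w=1+\kappa/(8\xi)$. Suppose that $q$ is an even power of a prime and that, at parameter $K\xi$, a constellation satisfies:

1. $\log Q\ge N+4$, $\theta\le1$, and $s\theta\le w$.
2. Pairs in different clusters have $t\ge8a\lambda/(K\xi)$, and the average of $1/t$ over them is at most $108$.
3. $\delta\ge s\log(Q/L)$.

For pairs in different clusters, condition 2 gives $\zeta:=\kappa/(r\gamma't)\le1$. Since $t^{-1/r}\le1+1/(rt)$,
$$t^{-1/r}e^{\zeta}\le1+2\zeta+\frac{3}{rt}.$$
Averaging and using (3), we obtain
$$-r\log A_r\ge\kappa+\log\gamma'-C(1+\kappa/\gamma')\ge F+2w.$$
The last step uses $\gamma'\ge K\xi/8$ and $F\le\kappa+\log(2\xi)-\kappa/(2\xi)$. Conditions 1 and 3 now give
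$$\Phi\le e^{-(\Lambda+s\theta)/r}\big(e^{-1/r}+2e^{-3s/r}\big).$$
By (8) and the choice of $r$, we have $s/r\ge\max\{1,\log r\}$. Hence $2e^{-3s/r}\le1/(2r)$, and the last factor is at most $1$. So (6) implies (7).

It remains to build the constellation. We use the bounds
$$\xi^2\le e^N\le(40a\xi)^da^{1/2}.\tag{9}$$

*Step 4: the case $N\le200d\lambda$.* Take $m=1$ and $j=0$. Let $q=Q$ be a power of $4$ in $[C_1e^N,4C_1e^N]$. For a large absolute constant $C_1$, we have $\log Q\ge N+4$ and $\theta\le Ne^{-N/2}/16\le1$. By (8) and (9), $s\theta\le\kappa/(8\xi)$. This verifies condition 1. It is here that $d\ge2$ is needed to absorb the square root in (6).

Take the $Q$ points from Lemma 4. By (9), their separation is at least $1/(Ca^{5/4}\xi)$. Condition 2 thus holds if $K\ge C\lambda a^{9/4}$, which is true because $a\le3N\le600\lambda^2$. Condition 3 is vacuous.

*Step 5: the case $N>200d\lambda$.* Take $j=1$ and
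$$m=\Big\lfloor\frac{N+4}{12d\lambda}\Big\rfloor\ge16,\qquad p_0=e^{(N+4)/(2m)}\ge(2+\kappa)^{6d}.$$
By Ingham's theorem [15], the interval $[p_0,p_0+p_0^{2/3}]$ contains a prime $p$ once $p_0$ is large. Put $q=p^2$. Since $m\le\kappa$,
$$N+4\le\log Q\le N+5.$$
By (8), $s\theta\le2\kappa^2/(p_0-1)\le1$, so condition 1 holds. We also have
$$q^{1/d}\ge(2+\kappa)^{12},\qquad\log q\le25\lambda^2,\qquad s\log q\le2sN/m\le\kappa/4.$$

Take $L=Q/q$ centres from Lemma 4, and put $\tau=L^{-1/d}$. We place each cluster in the cap $\{t\le\tau/16\}$ around its centre. By the triangle inequality, the value of $t$ for points of different clusters is at least a quarter of its value for their centres. By (9), $\tau\ge(2+\kappa)^{12}/(Ca^{5/4}\xi)$. Since $a,\lambda\le2+\kappa$, condition 2 holds.

Each cap has measure $16^{-d}q/Q$. If $D'(u,v)<s\log q$, then (3) and $a\le2\kappa/s$ give
$$\gamma't+\varphi^2/40<\omega:=4(\log q)/a.$$
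For fixed $u$, the set of such $v$ has, by (9), measure at most
$$3(\omega/\gamma')^d\sqrt\omega\le\frac{(C\lambda^3/K)^d}{Q}<\frac{16^{-d}}Q.$$
We can therefore choose $q$ points greedily in each cap, with pairwise distances at least $s\log q$. This gives condition 3. ∎

### D. A Lower Bound on $\rho^*$

The next theorem uses the zero-rate argument of [6] to show that some gap is unavoidable.

**Theorem 3 (Improved converse).** *Let $K=\log\kappa$ if $n_c=2$. If $n_c\ge3$, let $K$ be any positive constant below $2(n_c-1)/(n_c-2)$. For all sufficiently large $\kappa$, there is a target $(R,E)$ with $\rho^*\ge K\rho_{\rm sp}$.*

*Proof:* We first show that $E^*(R)\le\bar D:=\mathbb E D(U,U')$ for every $R>0$. Fix $L\ge2$. A long code with error probability $\epsilon$ contains $L$ words with conditional error probability at most $2\epsilon$.

By Lemma 1 and symmetry, the mean of $D$ over two i.i.d. points is at most $\bar D$ for every distribution. So two of the $L$ words have total distance $D_{\rm tot}\le\ell\bar DL/(L-1)$. Let $f$ and $\tilde f$ be their output densities. Then
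$$4\epsilon\ge\int\min\{f,\tilde f\}=e^{-D_{\rm tot}}\,\mathbb E\,e^{-|Z|/2},$$
where $Z=\log(f/\tilde f)$ under the density proportional to $(f\tilde f)^{1/2}$.

The variable $Z$ is a sum of $\ell$ independent terms, whose variances are bounded by compactness of $\mathcal S$. Each term has mean zero, because an antiunitary map that exchanges $u$ and $v$ also exchanges $f_u$ and $f_v$. Jensen's inequality gives $\mathbb E\,e^{-|Z|/2}\ge e^{-O(\sqrt\ell)}$. Letting $\ell\to\infty$ and then $L\to\infty$ proves the claim.

Next, dominated convergence gives
$$\lim_{s\to\infty}E_0(s)=-\log\int e^{\mathbb E\log f_U(y)}dy=F+n_c\log(1-\beta/n_c).$$
For $\xi\ge3$, this exceeds $\kappa-\kappa/\xi$. Take $\xi=\sqrt\kappa$ and $E=\kappa-\sqrt\kappa$. Then $E_{\rm sp}(R;\xi)\ge E$ for some $R>0$.

At $\xi'=K\sqrt\kappa$, averaging (1) over $\varphi$ gives
$$\bar D\le\kappa+O(\lambda)-\frac\kappa2\,\mathbb E\frac1{1+\xi't/4}.$$
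If $d=1$, the subtracted term is
$$\frac{2\sqrt\kappa}K\log(1+\xi'/4)\ge\sqrt\kappa\Big(1+\frac2{\log\kappa}\Big)$$
for large $\kappa$. If $d\ge2$, it is $\big(2d/((d-1)K)+o(1)\big)\sqrt\kappa$, because $\mathbb E[1/t]=d/(d-1)$. In both cases $E^*(R;\xi')<E$ for large $\kappa$. ∎

## IV. Comparison with Random Coding

### A. Dependency of the Gap on the Rician Factor $\kappa$

In this subsection, implied constants may depend on $n_c$.

**Theorem 4 (Loss of random and expurgated coding).** *Fix $n_c\ge3$. For all sufficiently large $\kappa$, there is a target $(R,E)$ with*
$$\rho_{\rm iid}\ge\exp\Big(\frac\kappa{n_c-1}-O(\log^2\kappa)\Big)\rho^*,\qquad\rho_{\rm ex}\ge\frac{\kappa^{1/(n_c-1)}}{C\log^9\kappa}\,\rho^*.$$

*Proof:* Take $\xi=\kappa$. Then $\kappa\le F\le\kappa+\lambda$, and $d\log\kappa-O(1)\le N(s)\le O(\lambda)$ for all $s\ge1$. Choose $s$ with $sN(s)=F$, and put
$$E=F-\lambda^2,\qquad R=\frac{\lambda^2}s\ge\frac{\lambda^2}\kappa\big(d\log\kappa-O(1)\big).$$
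By (7), this target is achieved at parameter $C\lambda^6\kappa$.

Consider i.i.d. codewords at a parameter $\xi'\ge1$. Their average error probability is at least that of two i.i.d. codewords. Two densities satisfy $\int\min\{f,\tilde f\}\ge\frac12\big(\int(f\tilde f)^{1/2}\big)^2$. By the remark after Lemma 1, the average error probability is therefore at least $\frac14(\mathbb E\,e^{-2D'})^\ell$.

By (4), $D'\le6$ when $\gamma't\le1/(1+\kappa)$ and $\varphi^2\le1/(1+\kappa)$. Hence
$$E_{\rm r}(R;\xi')\le E_{\rm iid}(R;\xi')\le d\log\xi'+O(\lambda).\tag{10}$$
This proves the first claim.

Now take $\xi'=\kappa^{1+1/d}\lambda^{-3}$. By (10), $E_{\rm r}(R;\xi')<E$. Consider the event
$$\mathcal B=\{\gamma't\le1/\lambda,\ \varphi^2\le1/\lambda\}.$$
Its probability is $p=\Theta(\kappa^{-d-1}\lambda^{2d-1/2})$, and $D'\le6(1+\kappa)/\lambda$ on it.

Put $\eta=(\lambda^2+10\lambda)/\kappa$. Let $P$ be the law of $(U,U')$, and let $\tilde P=(1-\eta)P+\eta P(\cdot\mid\mathcal B)$. Since $\eta/p=O(\kappa^d\lambda^{-3/2})$, for large $\kappa$ we have
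$$\mathrm{KL}(\tilde P\|P)\le(\eta+p)\log(1+\eta/p)\le\frac{\lambda^2}\kappa\big(d\log\kappa-\log\lambda+O(1)\big)\le R.$$
Jensen's inequality gives $E_{\rm x}(s';\xi')\le\mathbb E_{\tilde P}D'+s'\,\mathrm{KL}(\tilde P\|P)$ for every $s'\ge1$. By (4),
$$E_{\rm x}(s';\xi')-s'R\le(1-\eta)(\kappa+2\lambda)+\frac{6\eta(1+\kappa)}\lambda\le\kappa-\lambda^2-\lambda+70<E.$$
Thus $E_{\rm ex}(R;\xi')<E$, which proves the second claim. ∎

*Remark:* By Theorem 2, the power $1/(n_c-1)$ in the second claim is exact.

### B. Coherence Blocks of Size Two

When $n_c=2$, the expurgated bound can be beaten without any line of sight. We use the local expansions of Rosenbloom–Tsfasman codes [16] and Niederreiter–Xing nets [17]. We also average over divisor classes, a device from the study of the spectra of algebraic-geometry codes (cf. [8]).

The following facts are standard [14]. There are function fields over $\mathbb F_4$ with $\ell\to\infty$ rational places and genus $g=(1+o(1))\ell$. A divisor $G$ satisfies $\dim\mathcal L(G)\ge\deg G-g+1$. Each degree contains the same number $h$ of divisor classes. The generating function of the effective divisors is
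$$Z(x)=\frac{\prod_{i=1}^{2g}(1-\alpha_ix)}{(1-x)(1-4x)},\qquad|\alpha_i|=2,\qquad\prod_i(1-\alpha_i/4)=h4^{-g}.\tag{11}$$

**Theorem 5 (The expurgated bound is not tight).** *Let $n_c=2$. There is an absolute constant $R_0$ such that, for every $\kappa\ge0$ and $R\ge R_0$,*
$$\liminf_{\rho\to\infty}\,[E^*(R)-E_{\rm ex}(R)]\ge\frac{\log R}{4R}.$$

*Proof: The expurgated bound.* Here $t$ is uniform on $[0,1]$. Let $\mu>1$ solve $\mu-1-\log\mu=R$. Since $\mu\ge R+\log R$,
$$\mu\ge R+1+\log R+\frac{\log R}{2R}.$$
The density $\mu^{-1}t^{1/\mu-1}$ has relative entropy $R$ from the uniform one, and under it $\mathbb E\log t=-\mu$. Jensen's inequality and (4) therefore bound $\sup_s[E_{\rm x}(s)-sR]$ by $\kappa+\log\gamma-\mu+o(1)$ as $\rho\to\infty$. Also, by (4),
$$E_{\rm r}(R)\le E_{\rm x}(1)\le\kappa+\log\gamma-\log\log(1+\gamma).$$
Hence
$$E_{\rm ex}(R)\le\kappa+\log\gamma-R-1-\log R-\frac{\log R}{2R}+o(1).\tag{12}$$

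*Digits.* The complex lines in $\mathbb C^2$ form a two-dimensional sphere. Height and longitude identify its uniform measure with Lebesgue measure on the unit square. Repeated quartering of the square identifies lines, up to a null set, with sequences over $\mathbb F_4$.

Let $J$ be the length of the common prefix of two independent uniform lines. Then $\Pr\{J=j\}=\frac344^{-j}$. If $J<j$, the first line lies within distance $C\sqrt t$ of one of $2^j$ parallels or $2^j$ meridians. Thus $\Pr\{J<j\mid t\}\le C2^j\sqrt t$, and
$$\mathbb E[4^{-J/4}\mid t]\le\sum_{j\ge0}2^{-j/2}\min\{1,C2^j\sqrt t\}\le Ct^{1/4}.$$
For $R\ge4$, Jensen's inequality gives $\mathbb E[4^{-J/R}\mid t]\le(Ct)^{1/R}$.

By (1), $e^{-D}\le B(t):=e^{-\kappa}(\gamma t)^{-1}e^{\kappa/(1+\gamma t)}$. Dominated convergence now gives
$$\mathbb E[B(t)4^{-J/R}]\le e^{-\kappa}\gamma^{-1}\big(RC^{1/R}+o(1)\big).\tag{13}$$

*The code.* Let $P_1,\dots,P_\ell$ be the rational places, with local parameters $\pi_i$. Take $G$ from a uniformly random divisor class of degree $\Delta=g+\lceil\ell R/\log4\rceil$. The messages are the functions $f\in\mathcal L(G)$, and there are at least $e^{\ell R}$ of them.

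In block $i$, take the coefficient sequence of the power series $\pi_i^{v_{P_i}(G)}f$. Relabel it by independent uniform permutations at all nodes of the quaternary tree, independently for each block. Transmit a unit vector on the resulting line.

Suppose that two messages differ by $f\ne0$, and let $j_i$ be the multiplicity of $P_i$ in the effective divisor $(f)+G$. Their lines in block $i$ are distributed as two independent uniform lines conditioned on $J=j_i$.

*Its error probability.* Let $b_n$ count the effective divisors of degree $n$ that avoid all the $P_i$. Then $\sum_nb_nx^n=(1-x)^\ell Z(x)$. Set $x=(1-1/\ell)/4$. The modulus of each factor in the numerator of (11) is then at most $1+1/\ell$ times its value at $1/4$. For $n\le\Delta$ and fixed $R$, this gives
$$b_n\le O(\ell)\,h\,4^{n-g}(3/4)^\ell.$$

Each effective divisor in the class of $G$ corresponds to three nonzero functions. So the mean number of $f$ with multiplicities $(j_1,\dots,j_\ell)$ is zero if $\sum j_i>\Delta$, and otherwise it is
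$$\frac3h\,b_{\Delta-\sum j_i}\le O(\ell)\,4^{\Delta-g}\prod_i\Pr\{J=j_i\}.$$
Bound the indicator of $\sum j_i\le\Delta$ by $4^{(\Delta-\sum j_i)/R}$. The union–Bhattacharyya bound then shows that the mean error probability is at most
$$O(\ell)\,4^{\Delta-g+\Delta/R}\big(\mathbb E[B(t)4^{-J/R}]\big)^\ell.$$
Let $\ell\to\infty$ and then apply (13). We obtain
$$E^*(R)\ge\kappa+\log\gamma-R-1-\log R-C/R-o(1).$$
Comparison with (12) completes the proof. ∎

### C. Conclusion

We bounded the worst-case SNR gaps between optimal codes and the standard exponential bounds for the channel of [1]. For fixed $n_c\ge3$ and large $\kappa$, i.i.d. codewords lose $\Omega(\kappa)$ dB and the expurgated bound loses $\Theta(\log\kappa)$ dB. The sphere-packing bound is within $O(\log\log\kappa)$ dB of the truth.

The constants are not optimized, and the examples involve extremely small error probabilities. They do not conflict with the numerical agreement reported in [1] at $\epsilon=10^{-3}$. We do not know whether the gap to the sphere-packing bound stays bounded in $\kappa$ when $n_c\ge3$. We also do not know whether it is polylogarithmic when $n_c=2$.
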